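# The Price of Tractability in Max-min-affine Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Empirical risk minimization estimates a max-min-affine function with $k$ pieces from $n$ noisy samples with squared error about $k/n$. It is a non-convex problem, however, and the known tractable estimators guarantee only the Lipschitz rate $K/n$, where $K=n^{d/(2+d)}$. For every fixed dimension $d\ge2$, we give a polynomial-time estimator that does not know $k$ and, under the uniform design, attains the rate
$$\frac1n\min\Big\{k^d,\ kK^{\frac{d-1}{2d}},\ \sqrt{kK},\ K\Big\}$$
up to logarithmic factors. For every $k$, we prove a matching lower bound against estimators that are low-degree polynomials of the responses. Under the hypergraphic planted clique conjecture, the first term is optimal among all polynomial-time estimators in its range, and $k/n$ is unattainable whenever $k=K^\gamma$ with $0<\gamma<1$. For $d=2$, the assumption is the ordinary planted clique conjecture. The gap disappears under absolute loss: the same estimator attains the near-minimax rate $\sqrt{k\ln(n)/n}$ for every design. A variant is also near-minimax for this loss and returns a max-min-affine function with $O(k\ln^2n)$ pieces in expectation.

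## 1 Introduction

We study how accurately a continuous piecewise-linear regression function can be estimated in polynomial time. The data are $n$ independent and identically distributed pairs $(X_i,Y_i)$ with
$$X_i\sim P,\qquad Y_i\doteq f_*(X_i)+\xi_i,\qquad \mathbb E[e^{t\xi_i}\mid X_i]\le e^{t^2/2}\quad\text{for all }t\in\mathbb R, \tag{1}$$
where $P$ is an unknown distribution on $\mathcal X\doteq[0,1]^d$. In the *standard model*, $P$ is uniform and $\xi_i$ is standard normal and independent of $X_i$. An estimator $\hat f$ is evaluated by the risks $R_p(\hat f)\doteq\mathbb E\int|\hat f-f_*|^p\,dP$ for $p\in\{1,2\}$.

Write $[k]\doteq\{1,\dots,k\}$, and let $\|\cdot\|$ be the Euclidean norm. We consider the max-min-affine functions on $\mathcal X$,
$$\mathcal M_{k,l}\doteq\Big\{\max_{j\in[k]}g_j\ :\ g_j=\min_{i\in[l]}a_{j,i},\quad a_{j,i}(x)=b_{j,i}+w_{j,i}^\top x,\quad \|w_{j,i}\|\le1,\quad |b_{j,i}|\le2\Big\}. \tag{2}$$
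We call $g_1,\dots,g_k$ the *pieces*. The integers $d\ge2$ and $l$ are fixed, while $k$ may grow with $n$. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$ and $l$ unless stated otherwise.

Every continuous piecewise-linear function has a max-min representation (Ovchinnikov, 2002), and such representations have long been used for regression (Bagirov et al., 2009, 2010). Their statistical complexity is well understood. Let $K\doteq n^{d/(2+d)}$. The class (2) has a uniform $(1/n)$-cover of size $n^{O(k)}$, so empirical risk minimization (ERM) achieves $R_2\lesssim k\ln(n)/n$. Its members are $1$-Lipschitz, so $K/n$ is achievable too (Stone, 1982). Conversely, for $k\le K$ and $l\ge2d$, apply Assouad's lemma (Tsybakov, 2009) to about $k$ disjoint pyramids of width $\asymp k^{-1/d}$ and height $\asymp\sqrt{k/n}$. This gives minimax lower bounds of order $k/n$ for $R_2$ and $\sqrt{k/n}$ for $R_1$ in the standard model.

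Much less is known about computation. Balázs (2026) obtained a tractable max-min-affine estimator through delta-convex fitting (DCF). It places one piece on each of about $K$ cells and attains $K/n$ up to logarithmic factors, but this guarantee does not improve when $k$ is small. He pointed out that only heuristics are available for ERM over the full class. It has therefore remained open whether a tractable method can benefit from small $k$ as ERM does.

We identify the rate $\Gamma(k)/n$, where
$$\Gamma(k)\doteq\min\big\{k^d,\ kK^{(d-1)/(2d)},\ \sqrt{kK},\ K\big\}. \tag{3}$$
The table compares the values of $nR_2$, ignoring logarithmic factors.

| Range of $k$ | Minimax | DCF guarantee | This paper: $\Gamma(k)$ |
|---|---|---|---|
| $k\le K^{1/(2d)}$ | $k$ | $K$ | $k^d$ |
| $K^{1/(2d)}\le k\le K^{1/d}$ | $k$ | $K$ | $kK^{(d-1)/(2d)}$ |
| $K^{1/d}\le k\le K$ | $k$ | $K$ | $\sqrt{kK}$ |
| $k\ge K$ | $K$ | $K$ | $K$ |

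One polynomial-time estimator attains the whole last column (Theorem 1), and no low-degree estimator improves any exponent in it (Theorem 2). Under a planted clique assumption, no polynomial-time estimator improves the first entry (Theorem 3). For example, when $d=2$ and $k=n^{1/8}$, the minimax rate is $n^{-7/8}$ and DCF guarantees $n^{-1/2}$. If planted clique is hard, the best polynomial-time rate is $n^{-3/4}$.

Both directions come from an asymmetry of the maximum. An estimate that is too low falls below one of only $k$ pieces, and each piece can be tested separately. An estimate that is too high may instead have missed up to about $k^d$ small pits, none of which is detectable alone. Our algorithm controls underestimation at the parametric rate. It then bounds overestimation by forcing the residuals to average to nearly zero on every region that could hide pits. Our lower bounds arrange the pits so that this averaging is essentially the best available strategy.

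Earlier guarantees that depend on the number of pieces concern other classes. They cover convex max-affine functions (Ghosh et al., 2019; Kur and Putterman, 2022), local convergence for differences of max-affine functions (Kanj and Lee, 2026), and partitions into rectangles (Diakonikolas et al., 2020). Kearns and Schapire (1994) learned probabilistic decision lists with decreasing probabilities, which are maxima of scaled indicators. Planted clique barriers to adaptation are known for isotonic models with unknown permutations (Shah et al., 2019; Pananjady and Samworth, 2022). Our model has no latent permutation, and the barrier appears with observed, uniform covariates in the plane.

## 2 The Proposed Algorithm

Assume that $n\ge4$ is even. Set $B\doteq3+\sqrt d$ and $\varepsilon\doteq\ln(n)/n$. A number is *dyadic* if it is an integer power of two. Let $N$ be the least dyadic number with $N\ge n^{1/(2+d)}$, so that $K\le N^d\lesssim K$ and $n\le N^{d+2}\lesssim n$. We write $t_+\doteq\max\{t,0\}$ and $t_-\doteq(-t)_+$.

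An estimator is *polynomial-time* if it can be trained and evaluated at a point in time polynomial in $n$. Elementary operations on real numbers, including uniform and Gaussian sampling, have unit cost.

### 2.1 Calibrated Envelope Fitting (CEF)

**Dictionaries.** Let $\mathcal A$ consist of the affine functions $b+w^\top x$ with $\|w\|\le1$ and $|b|\le3$ whose coefficients are multiples of $1/(3dn)$. We use three finite families.

- $\mathcal G$ consists of the minima of $l$ members of $\mathcal A$.
- $\mathcal U$ consists of the functions $a+2\operatorname{dist}(\cdot,S)$. Here $a\in\mathcal A$, and $S$ is the convex hull of $d+1$ points of $\mathcal X$ whose coordinates are multiples of $1/(3dn)$.
- $\mathcal S$ consists of the slabs $S=\{x\in\mathcal X:|v^\top x-c|\le\operatorname{wd}(S)\}$. Here $v$ ranges over a $(1/n)$-net of the unit sphere of size $O(n^{d-1})$. The offset $c\in[-d,d]$ and the half-width $\operatorname{wd}(S)\in[1/n,d]$ are multiples of $1/n$.

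**Pilots.** These use only the first $n/2$ samples. For each dyadic $h\in[1/n,1]$, partition $\mathcal X$ into cubes of side $h$, and let $n_h(x)$ count the covariates in the cube containing $x$. If $n_h(x)>0$, form the interval with half-length $\sqrt d\,h+3\sqrt{\ln(n)/n_h(x)}$ whose center is the average response in that cube, clipped to $[-B,B]$. Let $I(x)$ be the shortest among these intervals and $[-B,B]$, and let $\Delta(x)$ be its length.

For dyadic $h\in[1/N,2]$ and a sufficiently large constant $c_1$, define
$$\hat A_h(x)\doteq\frac{2}{n(2h)^d}\sum_{i\le n/2}Y_i\,\mathbb I\{\|X_i-x\|_\infty\le h\},\qquad \delta_h\doteq c_1\sqrt{\varepsilon/h^d}.$$
For dyadic $h\in[1/N,1]$, also define
$$W_h\doteq\{x:|\hat A_{2h}(x)-\hat A_h(x)|>2\delta_h\},\qquad \chi_h(x,t)\doteq\min\big\{1,\,(t-\hat A_h(x)-2\delta_h)_+/\delta_h\big\}.$$

**Tests.** Let $\Phi$ be the following family of functions of $(x,t)\in\mathcal X\times[-B,B]$:
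$$(g(x)-t)_+,\quad (t-u(x))_+,\quad 1,\quad \Delta(x),\quad \mathbb I_S(x),\quad \mathbb I_{W_h}(x),\quad \chi_h(x,t), \tag{4}$$
for all $g\in\mathcal G$, $u\in\mathcal U$, $S\in\mathcal S$, and dyadic $h\in[1/N,1]$. There are $n^{O(1)}$ tests. They take values in $[0,c_0]$ for a constant $c_0$, and they are $O(\sqrt n)$-Lipschitz in $t$. The set of learning rates is $\mathcal H\doteq\{\pm2^{-j}/(4Bc_0):j=0,\dots,\lceil\log_2n\rceil\}$.

Positive weights $\lambda=(\lambda_{\phi,\eta})$ on $\Phi\times\mathcal H$ define a *forecast* $F_\lambda:\mathcal X\to[-B,B]$ through
$$\Lambda(x,t)\doteq\sum_{\phi,\eta}\lambda_{\phi,\eta}\,\eta\,\phi(x,t)\Big/\sum_{\phi,\eta}\lambda_{\phi,\eta}.$$
If $\Lambda(x,B)\ge0$, set $F_\lambda(x)\doteq B$. Otherwise, if $\Lambda(x,-B)\le0$, set $F_\lambda(x)\doteq-B$. In the remaining case, use bisection to find $F_\lambda(x)$ with $|\Lambda(x,F_\lambda(x))|\le1/n$. In all three cases,
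$$(y-F_\lambda(x))\,\Lambda(x,F_\lambda(x))\le2B/n\qquad\text{for all }y\in[-B,B]. \tag{5}$$

> **Algorithm 1 (CEF).**
> 1. Compute the pilots and set all weights to $1$.
> 2. For $i=n/2+1,\dots,n$, let $F_i$ be the forecast of the current weights. With $\phi_i\doteq\phi(X_i,F_i(X_i))$ and $c_2\doteq\frac12+4B^2$, update every weight by
> $$\lambda_{\phi,\eta}\leftarrow\lambda_{\phi,\eta}\exp\big(\eta\phi_i(Y_i-F_i(X_i))-c_2\eta^2\phi_i^2\big).$$
> 3. Return $\hat f$, where $\hat f(x)$ is the average over $i$ of the projection of $F_i(x)$ onto $I(x)$.

Step 2 is an instance of defensive forecasting (Vovk et al., 2005), and its guarantee is a form of multicalibration (Hébert-Johnson et al., 2018; Gupta et al., 2022). What is new is the choice of tests (4) and the proof that passing them implies the rates below.

### 2.2 Theoretical Guarantees

**Theorem 1.** *CEF is polynomial-time. In model (1), it satisfies the following for every $k$ and every $f_*\in\mathcal M_{k,l}$.*

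*(a) For every $P$,*
$$R_1(\hat f)\lesssim\sqrt{k\ln(n)/n},\qquad R_2(\hat f)\lesssim k^d\ln^2(n)/n.$$

*(b) Let $0<d_*\le d$. Suppose that, for every dyadic $h\le1$, the support of $P$ meets at most $c_*h^{-d_*}$ cubes of the partition of side $h$. With $K_*\doteq n^{d_*/(2+d_*)}$ and a constant that also depends on $c_*$,*
$$R_2(\hat f)\lesssim\min\big\{\sqrt{kK_*},\,K_*\big\}\ln(n)/n.$$
*The bound $K_*\ln(n)/n$ holds for every $1$-Lipschitz $f_*$ bounded by $B$.*

*(c) If $P$ is uniform, then $R_2(\hat f)\lesssim\Gamma(k)\ln^2(n)/n$.*

*Proof.* See Section 3. ∎

An estimator has *degree $D$* if $\hat f(x)$ is a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$. Its coefficients may be arbitrary measurable functions of $x$, the covariates, and a random seed. Polynomials of polylogarithmic degree are a standard model of efficient estimation, capturing many spectral and message-passing methods (Schramm and Wein, 2022; Wein, 2025). The next result needs no complexity assumption.

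**Theorem 2.** *Let $l\ge2d+3$. In the standard model, for all $k,D\ge1$, every estimator of degree $D$ satisfies*
$$\sup_{f_*\in\mathcal M_{k,l}}R_2(\hat f)\gtrsim\frac{\Gamma(k)}{n\,(D\ln n)^{2d(d+1)}}.$$

*Proof.* See Section 4.2. ∎

For arbitrary algorithms, we use the following weak form of the hypergraphic planted clique conjecture (Zhang and Xia, 2018; Luo and Zhang, 2020).

**Conjecture $\mathrm{PC}_d$.** Fix $\tau\in(0,1/2)$. Consider a $d$-uniform hypergraph on $\nu$ vertices whose edges are present independently with probability $1/2$. No randomized polynomial-time test distinguishes it, with error probabilities tending to zero, from the same hypergraph with a clique planted on $\lfloor\nu^{1/2-\tau}\rfloor$ uniformly random vertices.

**Theorem 3.** *Assume $\mathrm{PC}_d$. Let $l\ge2d+3$, fix $\gamma\in(0,1)$, and set*
$$k\doteq\lceil K^\gamma\rceil,\qquad\Gamma'(k)\doteq\min\big\{k^d,\ k(K/k)^{(d-1)/(2d-1)}\big\}.$$
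*For every $\zeta>0$, no polynomial-time estimator satisfies $\sup_{f_*\in\mathcal M_{k,l}}R_2(\hat f)=O(\Gamma'(k)\,n^{-1-\zeta})$ in the standard model.*

*Proof.* See Section 4.3. ∎

### 2.3 Discussion of CEF and Its Guarantees

We have $\Gamma'(k)=\Gamma(k)$ for $k\le K^{1/(2d)}$. In this range, Theorems 1 and 3 determine the optimal polynomial-time exponent under $\mathrm{PC}_d$. For larger $k$, the matching lower bound is the one for low-degree estimators, and Theorem 3 gives a smaller gap.

Still, $\Gamma'(k)/k$ grows as a positive power of $n$ for every $\gamma\in(0,1)$, which rules out even approximate ERM. Suppose an algorithm always returns a member of $\mathcal M_{\lceil kn^\zeta\rceil,l}$ whose empirical squared risk is within $kn^{\zeta-1}$ of the minimum over $\mathcal M_{k,l}$. The usual covering bound then gives $R_2\lesssim kn^{\zeta-1}\ln n$. For small $\zeta$, such an algorithm cannot run in polynomial time under $\mathrm{PC}_d$.

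By Theorem 1(b), CEF keeps the adaptation of DCF to the intrinsic dimension $d_*$. For $k\le K_*$, it improves the rate $K_*/n$ to the geometric mean of $K_*/n$ and the ERM rate $k/n$. On the other hand, the exponent of its running time depends on $d$ and $l$, whereas DCF is also polynomial in $d$. We also take the slope and noise bounds as known. CEF is meant to locate the limits of tractability, and we make no claim about its practical speed.

## 3 Analysis of CEF

This section proves Theorem 1. Section 3.1 collects the geometric facts, Section 3.2 shows that the forecasts pass all tests, and Section 3.3 combines the two. We may assume $k\le n$, since for larger $k$ the claims follow from boundedness and the Lipschitz bound in part (b).

### 3.1 Geometry of Max-min-affine Functions

We use the following envelope theorem. For fixed $e\ge1$, the upper envelope of $m$ simplices of dimension $e$ in $\mathbb R^{e+1}$ has $O(m^e\alpha(m))$ faces of all dimensions, where $\alpha(m)=O(\ln(2m))$ is the inverse Ackermann function (Hart and Sharir, 1986; Pach and Sharir, 1989; Edelsbrunner, 1989).

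The *walls* of a function in (2) are the hyperplanes $\{a_{j,i}=a_{j,i'}\}$ defined by two affine functions of the same piece, together with the $2d$ hyperplanes bounding $\mathcal X$. There are $O(k)$ walls, and they cut $\mathcal X$ into convex *chambers*. On a chamber, every piece is affine, so the function is convex.

**Lemma 4.** *Let $f\in\mathcal M_{k,l}$.*

*(a) There are at most $k$ members of $\mathcal G$ whose maximum lies between $f-1/n$ and $f$ on $\mathcal X$.*

*(b) There are $O(k^d\ln n)$ members of $\mathcal U$ whose minimum lies between $f$ and $f+5/n$ on $\mathcal X$.*

*Proof.* Round the slope of $a_{j,i}$ toward zero and lower its intercept. This gives a member of $\mathcal A$ between $a_{j,i}-1/n$ and $a_{j,i}$ on $\mathcal X$, proving (a).

For (b), choose $f'\in\mathcal M_{k,l}$ within $1/n$ of $f$ whose coefficients are algebraically independent over $\mathbb Q$. Split each chamber of $f'$ into convex *cells* according to which piece is largest.

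At any point, consider the graph on the $kl$ affine functions that joins two of them when their values are equal. A spanning forest of this graph has at most $d$ edges. Otherwise $d+1$ differences with algebraically independent coefficients would have a common zero. So each point lies on $O(1)$ of the hyperplanes bounding the cells, and hence in $O(1)$ faces of cells. The barycentric subdivisions of the cells therefore have $O(1)$ simplices per vertex.

To count the vertices, take a vertex $v$ of a cell. Let $L$ be the intersection of the walls through $v$, or $\mathbb R^d$ if there are none, and let $e\doteq\dim L$. There are $O(k^{d-e})$ such flats of dimension $e$. If $e\ge1$, then $v$ is in the relative interior of $L\cap\mathcal X$, and every piece is affine on $L$ near $v$. The pieces that are largest at $v$ cannot all agree along a segment of $L$ centered at $v$, since a shorter such segment would lie in the cell. Thus $(v,f'(v))$ is a vertex of the graph of $f'$ over $L\cap\mathcal X$. That graph is the upper envelope of $O(k)$ simplices of dimension $e$, so it has $O(k^e\ln n)$ vertices. Summing over $L$, we conclude that $\mathcal X$ is a union of $O(k^d\ln n)$ simplices on each of which $f'$ equals one of its affine functions.

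Suppose $f'=a_0$ on such a simplex $S_0$. Both functions are $1$-Lipschitz, so $a_0+2\operatorname{dist}(\cdot,S_0)\ge f'$, with equality on $S_0$. Rounding the vertices of $S_0$ to the grid changes the distance term by at most $1/n$. Replace $a_0$ by a member of $\mathcal A$ between $a_0+2/n$ and $a_0+3/n$. The resulting $u\in\mathcal U$ satisfies $u\ge f$ on $\mathcal X$ and $u\le f+5/n$ on $S_0$. ∎

Away from the walls, the bias of a local average can be bounded by comparing two bandwidths. A related use of convexity to estimate local errors appears in Kur and Putterman (2022). Let $Z_h$ be the set of points of $\mathcal X$ within distance $2\sqrt d\,h$ of a wall, and define
$$A_h(x)\doteq(2h)^{-d}\int_{\mathcal X}f(y)\,\mathbb I\{\|y-x\|_\infty\le h\}\,dy.$$

**Lemma 5.** *Let $f\in\mathcal M_{k,l}$. For all $x\in\mathcal X\setminus Z_h$,*
$$0\le A_h(x)-f(x)\le A_{2h}(x)-A_h(x).$$
*Moreover, $\operatorname{vol}(Z_h)\lesssim kh$, and the set $\{x\in\mathcal X:A_{2h}(x)\ne A_h(x)\}$ has volume $O(kh\ln n)$.*

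*Proof.* The set $Z_h$ is a union of $O(k)$ slabs of half-width $O(h)$, which bounds its volume. If $x\notin Z_h$, the cube $C\doteq x+[-2h,2h]^d$ lies in one chamber. For $U$ uniform on $[-1,1]^d$, the map $t\mapsto\mathbb Ef(x+tU)$ is then convex on $[0,2h]$, and it is minimal at $0$ by Jensen's inequality. This gives both inequalities.

Suppose further that $f$ is affine along every main diagonal of $C$. A supporting affine function at $x$ then agrees with $f$ on these diagonals, hence at the vertices of $C$, and hence on all of $C$ by convexity. In this case $A_{2h}(x)=A_h(x)$.

So if $x\notin Z_h$ and the two averages differ, then $x$ is within $2\sqrt d\,h$ of a breakpoint of $f$ along a line in one of $2^{d-1}$ fixed directions. By the envelope theorem, each line carries $O(k\ln n)$ breakpoints in $\mathcal X$. Fubini's theorem completes the proof. ∎

The slabs around the walls may overlap heavily. The next lemma removes most of the overlap by combining a minimal cover with the $L^2$ argument of Córdoba (1977).

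**Lemma 6.** *Let $Z\subseteq\mathcal X$ be covered by $m$ slabs of half-width $w\ge1/n$. Then $Z$ is covered by a family $\mathcal C\subseteq\mathcal S$ with*
$$|\mathcal C|\le m,\qquad\sum_{S\in\mathcal C}\operatorname{wd}(S)\lesssim mw,\qquad\int_{\mathcal X}\Big(\sum_{S\in\mathcal C}\mathbb I_S\Big)^2dx\lesssim mw\ln n.$$

*Proof.* Within $\mathcal X$, a slab of half-width $t\ge1/n$ is contained in a member of $\mathcal S$ of half-width $O(t)$. Among the covers of $Z$ by at most $m$ members of $\mathcal S$, let $\mathcal C$ have the least total half-width. The first two claims follow.

Fix $S\in\mathcal C$. For $t\ge\operatorname{wd}(S)$, let $\mathcal C_t$ consist of those $S'\in\mathcal C$ that meet $S$, are no wider than $S$, and make an angle at most $t$ with $S$. All of them lie in one slab of half-width $O(t)$, which could replace them in the cover. By minimality, $\sum_{S'\in\mathcal C_t}\operatorname{wd}(S')\lesssim t$.

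Hence $\mathcal C_{\operatorname{wd}(S)}$ contributes $O(\operatorname{wd}(S))$ to $\sum_{S'}\operatorname{vol}(S\cap S')$. For $S'\in\mathcal C_{2t}\setminus\mathcal C_t$, we have $\operatorname{vol}(S\cap S')\lesssim\operatorname{wd}(S)\operatorname{wd}(S')/t$, so these members also contribute $O(\operatorname{wd}(S))$. After $O(\ln n)$ doublings of $t$, all angles are covered. The third claim follows by charging each pair of slabs to the wider one and summing over $S$. ∎

### 3.2 Properties of CEF Forecasts

Draw $X\sim P$ and a uniform index $\iota\in\{n/2+1,\dots,n\}$, independently of each other and of the data. Define
$$F\doteq F_\iota(X),\qquad r\doteq f_*(X)-F.$$
Thus $r_+$ is the underestimation and $r_-$ is the overestimation. We identify a test $\phi$ with the random variable $\phi(X,F)$, and write $\|\cdot\|_*$ for the $L^2$ norm over all the randomness.

**Lemma 7.** *If $|f_*|\le B$, then $|\mathbb E[\phi r]|\lesssim\sqrt\varepsilon\,\|\phi\|_*+\varepsilon$ for every $\phi\in\Phi$.*

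*Proof.* Condition on the samples before round $i$ and on $X_i$. Let $u\doteq\eta\phi_i(f_*(X_i)-F_i(X_i))$, so that $|u|\le1/2$ and $u^2\le4B^2\eta^2\phi_i^2$. By (1), the factor multiplying $\lambda_{\phi,\eta}$ has expectation at most $e^{u-u^2}\le1+u$. By (5), the expected total weight grows by a factor of at most $1+2B/n$ per round. Its final value is therefore at most $e^B|\Phi||\mathcal H|$.

By Jensen's inequality, the expected logarithm of each final weight is $O(\ln n)$. Since $X_i$ is independent of $F_i$ and of the pilots, this says that
$$\eta\,\mathbb E[\phi r]-c_2\eta^2\|\phi\|_*^2\lesssim\varepsilon\qquad\text{for all }\eta\in\mathcal H.$$
Choose $\eta$ with the sign of $\mathbb E[\phi r]$ and with $|\eta|\asymp\min\{1,\sqrt\varepsilon/\|\phi\|_*\}$. ∎

**Lemma 8.** *If $f_*\in\mathcal M_{k,l}$, then*
$$\|r_+\|_*^2\lesssim k\varepsilon,\qquad\|r_-\|_*^2\lesssim k^d\varepsilon\ln n, \tag{6}$$
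*and every $\phi\in\Phi$ satisfies*
$$\mathbb E[\phi|r|]\lesssim\sqrt{k\varepsilon}\,\|\phi\|_*+\varepsilon. \tag{7}$$

*Proof.* If $g\in\mathcal G$ and $g\le f_*$, then the test $\phi=(g(X)-F)_+$ satisfies $\phi r\ge\phi^2$. Lemma 7 gives $\|\phi\|_*^2\lesssim\varepsilon$. By Lemma 4(a), $r_+$ is at most $1/n$ plus the maximum of $k$ such tests. This proves the first bound in (6).

Similarly, if $u\in\mathcal U$ and $u\ge f_*$, then $\phi=(F-u(X))_+$ satisfies $-\phi r\ge\phi^2$. Lemma 4(b) now gives the second bound.

For (7), write $|r|=2r_+-r$. Apply the Cauchy-Schwarz inequality and (6) to the first term, and Lemma 7 to the second. ∎

### 3.3 Proof of the Rates of CEF

The running time is polynomial because there are $n^{O(1)}$ weights and each bisection takes $O(\ln n)$ steps.

For a $1$-Lipschitz $f_*$ bounded by $B$, the subgaussian tail bound and a union bound over $h$ give $\mathbb P\{f_*(X)\notin I(X)\}=O(n^{-4})$. When $f_*(X)\in I(X)$, projecting $F$ onto $I(X)$ leaves an error of at most $\min\{|r|,\Delta\}$. The projection always lies in $[-B,B]$. By Jensen's inequality,
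$$R_p(\hat f)\le\mathbb E\min\{|r|,\Delta\}^p+O(n^{-4}),\qquad p\in\{1,2\}. \tag{8}$$

**Proof of Theorem 1(a).** For $R_1$, combine (8) with (7) for $\phi=1$. For $R_2$, combine (8) with (6). ∎

**Proof of Theorem 1(b).** Choose a dyadic $h\asymp n^{-1/(2+d_*)}$. By construction, $\Delta(x)^2\lesssim h^2+\ln(n)/(1+n_h(x))$. If $x$ lies in a cube of probability $q>0$, then $\mathbb E[1/(1+n_h(x))]\le2/(nq)$. Summing over the cubes gives
$$\|\Delta\|_*^2\lesssim h^2+c_*h^{-d_*}\varepsilon\lesssim K_*\varepsilon.$$
Together with (8), this proves the bound for Lipschitz functions. If $f_*\in\mathcal M_{k,l}$, then (7) also gives
$$\mathbb E\min\{|r|,\Delta\}^2\le\mathbb E[\Delta|r|]\lesssim\varepsilon\sqrt{kK_*}.\qquad∎$$

**Proof of Theorem 1(c).** Parts (a) and (b) give all terms of (3) except the second. By (6) and (8), it remains to show that
$$\mathbb E\min\{r_-,\Delta\}^2\lesssim kN^{(d-1)/2}\varepsilon\ln n. \tag{9}$$

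Define $A_h$ and $Z_h$ for $f=f_*$. Let $\mathcal E$ be the event that $\Delta(X)\lesssim\delta_{1/N}$ and that $|\hat A_h(X)-A_h(X)|\le\delta_h$ for all dyadic $h\in[1/N,2]$. The first condition follows from $n_{1/N}(X)\ge n/(4N^d)$. For the second, note that $\hat A_h(x)$ is unbiased for $A_h(x)$ and that $\varepsilon N^d=O(1)$. Bernstein's inequality therefore gives $\mathbb P(\mathcal E^c)=O(n^{-4})$ when $c_1$ is large enough.

Fix a dyadic $h\in[1/N,1]$ and let $\beta_h\doteq k\sqrt{\varepsilon h\ln n}$. Since $\varepsilon\lesssim h$, we have $k\varepsilon\lesssim\beta_h$. We bound the overestimation on three regions.

*Near the walls.* Cover $Z_h$ by the family $\mathcal C$ of Lemma 6, and set $T\doteq\sum_{S\in\mathcal C}\mathbb I_S(X)$. Lemma 7, the Cauchy-Schwarz inequality and (6) yield
$$\mathbb E[r_-\mathbb I_{Z_h}]\le\mathbb E[r_+T]-\mathbb E[rT]\lesssim\sqrt{k\varepsilon}\sqrt{kh\ln n}+\sum_{S\in\mathcal C}\Big(\sqrt{\varepsilon\operatorname{wd}(S)}+\varepsilon\Big)\lesssim\beta_h. \tag{10}$$

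*Where the pilots disagree.* On $\mathcal E$, the condition $X\in W_h$ implies $A_{2h}(X)\ne A_h(X)$. So $\mathbb P\{X\in W_h\}\lesssim kh\ln n$ by Lemma 5, and (7) gives
$$\mathbb E[r_-\mathbb I_{W_h}]\lesssim\beta_h. \tag{11}$$

*Elsewhere.* Let $H\doteq\mathbb E[r_-\chi_h]$. On $\mathcal E\cap\{X\notin Z_h\}$, Lemma 5 gives $f_*(X)\le\hat A_h(X)+\delta_h$, so $\chi_h>0$ implies $r_->\delta_h$. Consequently, $\|\chi_h\|_*^2\le H/\delta_h+O(kh)$. Substituting into (7), we get $H\lesssim\beta_h+\sqrt{k\varepsilon H/\delta_h}$, and hence
$$\mathbb E[r_-\chi_h]\lesssim\beta_h+k\varepsilon/\delta_h. \tag{12}$$

On $\mathcal E\cap\{X\notin Z_h\cup W_h\}$, we have $A_{2h}(X)-A_h(X)\le4\delta_h$, so Lemma 5 gives $f_*(X)\ge\hat A_h(X)-5\delta_h$. On this event, $r_-\ge8\delta_h$ implies $\chi_h=1$. Adding (10)–(12), we obtain
$$\mathbb E\big[r_-\mathbb I\{r_-\ge8\delta_h\}\big]\lesssim\beta_h+k\varepsilon/\delta_h. \tag{13}$$

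Finally, suppose that $\mathcal E$ holds and $r_-\ge8\delta_1$. Let $h$ be the smallest dyadic number in $[1/N,1]$ with $r_-\ge8\delta_h$. Either $h=1/N$ or $r_-<8\delta_{h/2}$, and in both cases $\min\{r_-,\Delta\}\lesssim\delta_h$. Thus (13) gives
$$\mathbb E\min\{r_-,\Delta\}^2\lesssim\delta_1^2+\sum_h(\delta_h\beta_h+k\varepsilon)\lesssim k\varepsilon\sqrt{\ln n}\sum_hh^{-(d-1)/2}+k\varepsilon\ln n.$$
The last sum is $O(N^{(d-1)/2})$, which proves (9). ∎

## 4 Computational Lower Bounds

Throughout this section, we work in the standard model with $l\ge2d+3$.

### 4.1 Hiding Many Pits with Few Pieces

Divide $\mathcal X$ into $N^d$ grid cells of side $1/N$. For positive integers $J,s$ with $Js\le N$, divide $[0,Js/N]^d$ into $J^d$ cubic *blocks* of $s^d$ cells. Within a block, index the cells by $p\in[s]^d$. We suppress the block in the notation. A cell $p$ with center $x_p$ has the *pit*
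$$\psi_p(x)\doteq(\omega-\|x-x_p\|_\infty)_+.$$

Fix integers $q\ge0$ and $L\in[s]$. Let $v_i\doteq(1,i,\dots,i^{d-1})$ for $i\in[q]$, and let $V\doteq d(q+1)^{d-1}$, so that $\|v_i\|_1\le V$. Assign to the cell $p$ the set $e(p)$ of the following $d+q$ labels:

- the *thin* labels $(j,p_j)$ for $j\in[d]$;
- the *thick* labels $(d+i,\lfloor v_i^\top p/L\rfloor)$ for $i\in[q]$.

Different blocks use disjoint sets of labels. Given a bit $z_u\in\{0,1\}$ for each label $u$, define
$$\theta_p\doteq\prod_{u\in e(p)}z_u,\qquad f_z\doteq-\sum_p\theta_p\psi_p,$$
where the sum runs over the cells of all blocks.

The thin labels place the pits on a product set in each block, as in the planted submatrix problem. When there are many pieces, this set is dense enough to be detected. The thick labels thin it out at a small cost in additional pieces.

**Lemma 9.** *Let $0<\omega\le1/(4NV)$, and suppose $k_0$ thin labels have bit $1$. Then $f_z\in\mathcal M_{k,l}$ whenever*
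$$k\ge k_0+J^d\big(d+q(Vs/L+1)\big)+d.$$

*Proof.* First consider one block, translated to $[0,s/N]^d$. Let $T_j$ be the set of coordinates $(p_j-\frac12)/N$ whose label $(j,p_j)$ has bit $1$. The function $\min\{0,\operatorname{dist}(x_j,T_j)-\omega\}$ is the maximum of the $|T_j|+1$ pieces
$$\min\{0,\ x_j-t-\omega,\ t'-x_j-\omega\}.$$
Here $t<t'$ are consecutive elements of $T_j\cup\{\pm\infty\}$, and infinite terms are omitted. The maximum of these functions over $j\in[d]$ is $-\sum\psi_p$, summed over the cells whose thin labels all have bit $1$.

Let $y_i(x)\doteq v_i^\top(Nx+\frac12\mathbf 1)$. On the support of $\psi_p$, we have $|y_i(x)-v_i^\top p|\le NV\omega\le1/4$. For each thick label $(d+i,c)$ with bit $0$, add the piece
$$\min\Big\{0,\ \frac{y_i(x)-cL+1/4}{NV},\ \frac{cL+L-3/4-y_i(x)}{NV}\Big\}.$$
It vanishes on the pits that carry this label and is at most $-1/(2NV)\le-\omega$ on the other pits of the block. So it removes exactly the pits carrying the label. There are at most $q(Vs/L+1)$ thick labels in the block, and the maximum of all pieces now equals $f_z$ there.

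To combine the blocks, include in the minimum of each piece the $2d$ signed distances to the facets of its block, taken positive inside. The piece is unchanged on its own block, nonpositive everywhere, and at most $-(1/(2N)-\omega)\le-\omega$ on the pits of other blocks. Finally, add the $d$ pieces $\min\{0,x_j-Js/N\}$ to make the function vanish outside the blocks. Every piece uses at most $2d+3$ affine functions, and all slopes and intercepts satisfy the bounds in (2). ∎

### 4.2 Proof of the Low-degree Lower Bound

We use two published results. First, let $Y=\mathsf S+\xi\in\mathbb R^n$, where $\xi$ is standard normal and independent of the bounded random pair $(\theta,\mathsf S)$. By Schramm and Wein (2022, Fact 1.1, Theorem 2.2 and Section 2.5), every polynomial $Q$ of degree at most $D$ satisfies
$$\mathbb E(Q(Y)-\theta)^2\ge\mathbb E\theta^2-\sum_{t=0}^D\frac1{t!}\sum_{i_1,\dots,i_t\in[n]}\operatorname{cum}(\theta,\mathsf S_{i_1},\dots,\mathsf S_{i_t})^2, \tag{14}$$
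where $\operatorname{cum}$ denotes the joint cumulant. They take $\theta$ to be a function of $\mathsf S$. The general case follows because replacing $\theta$ by $\mathbb E[\theta\mid\mathsf S]$ changes neither $\mathbb E[Q(Y)\theta]$ nor these cumulants.

Second, let $Q$ be a polynomial of degree at most $t$ in independent bits, each taking both values with probability at least $\rho$. Then hypercontractivity (O'Donnell, 2014, Theorem 10.22) gives
$$(\mathbb EQ^2)^{1/2}\le(2/\rho)^t\,\mathbb E|Q|. \tag{15}$$

We now define a prior. Let $J,s,m$ be dyadic positive integers with $Js=N$ and $m\le s/2$. Set $L\doteq s/m$, $\rho\doteq1/L$ and $\beta\doteq m^2/s$. Let $q$ be the least nonnegative integer with $4^q\ge\beta^{d-1}$, so $q=O(\ln n)$. Draw the bits independently with means $\rho_u\doteq\rho$ for thin labels and $\rho_u\doteq1/2$ for thick labels. Then $\pi\doteq\mathbb E\theta_p=\rho^d2^{-q}\le1/4$, and the expected number of pits is
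$$N^d\pi\asymp J^d\min\{m^d,\ ms^{(d-1)/2}\}. \tag{16}$$

**Lemma 10.** *Every nonempty set $U$ of labels of one block satisfies*
$$\sum_{p:\,e(p)\cap U\ne\emptyset}\ \prod_{u\in e(p)\setminus U}\rho_u^2\lesssim|U|^d.$$

*Proof.* Suppose $p$ has exactly $j$ thin and $j'$ thick labels in $U$, where $j+j'\ge1$. Its summand is $\rho^{2(d-j)}4^{j'-q}$.

Let $i\doteq\min\{j',d-j\}$. There are at most $|U|^d$ ways to specify the $j$ thin labels and $i$ of the thick labels. The thin labels fix $j$ coordinates of $p$. Specify $d-j-i$ further coordinates, and the exact values of the $i$ linear forms, each of which has $L$ possibilities. This determines $p$, because every square submatrix of a Vandermonde matrix with distinct positive nodes is nonsingular. So at most $|U|^ds^{d-j-i}L^i$ cells have the given values of $j$ and $i$.

For fixed $j$, the cells with $j'\ge d-j$ together contribute at most $|U|^d(L\rho^2)^{d-j}\le|U|^d$. For each $j'<d-j$, the contribution is at most
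$$4^d|U|^d\,\beta^{d-j}m^{-j'}4^{-q}.$$
If $\beta\le1$, this is at most $4^d|U|^d$. If $\beta>1$, the same bound holds because $\beta\le m$ implies $\beta^{d-j}m^{-j'}\le\beta^{d-j-j'}\le\beta^{d-1}\le4^q$. ∎

Let $\mathcal B$ be the event that every grid cell contains at most $2n/N^d$ covariates. Since $n/N^d\asymp N^2$, the Chernoff bound gives $\mathbb P(\mathcal B)\to1$. On $\mathcal B$,
$$\sum_{i\in[n]}\psi_p(X_i)^2\le\mu\doteq2(N\omega)^2\qquad\text{for all }p. \tag{17}$$

**Lemma 11.** *Let $\omega\doteq c\,(D\ln n)^{-d}/N$ for a sufficiently small constant $c>0$, and let $f_*=f_z$ be drawn from the prior. Conditionally on any covariates in $\mathcal B$, every polynomial $Q$ of degree at most $D$ satisfies $\mathbb E(Q(Y)-\theta_p)^2\ge\pi/2$ for all $p$.*

*Proof.* Apply (14) with $\mathsf S_i=f_z(X_i)$, and write $p_0\doteq p$. The pits have disjoint supports. By multilinearity and (17), the term of order $t$ is at most
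$$\frac{\mu^t}{t!}\sum_{p_1,\dots,p_t}\operatorname{cum}(\theta_{p_0},\dots,\theta_{p_t})^2. \tag{18}$$

A joint cumulant vanishes if its arguments split into two independent nonempty groups. So only tuples whose label sets $e(p_0),\dots,e(p_t)$ form a connected hypergraph contribute.

In the moment-cumulant formula, each product of moments is at most the product of $\rho_u$ over $u\in e(p_0)\cup\dots\cup e(p_t)$. The absolute values of the coefficients sum to the number of ordered partitions of $\{0,\dots,t\}$ with $0$ in the first part, which is at most $(t+1)^t$. Hence
$$|\operatorname{cum}(\theta_{p_0},\dots,\theta_{p_t})|\le(t+1)^t\prod_{u\in e(p_0)\cup\dots\cup e(p_t)}\rho_u.$$

In a connected tuple, $p_1,\dots,p_t$ can be reordered so that each $e(p_i)$ meets the union of the earlier label sets, including $e(p_0)$. Restricting the sum to such orderings costs a factor of at most $t!$. Now sum over $p_t,p_{t-1},\dots,p_1$ in turn, using Lemma 10 with $|U|\le D(d+q)$. This bounds (18) by
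$$\pi^2\big(C\mu\,(D+1)^2(D\ln n)^d\big)^t$$
for a constant $C$. Since $d+2\le2d$, this is at most $\pi^22^{-t}$ when $c$ is small. The right side of (14) is then at least $\pi-2\pi^2\ge\pi/2$. ∎

**Proof of Theorem 2.** The classes are nested and $\Gamma$ is constant for $k\ge K$, so we may assume $k\le\lceil K\rceil$. Comparing the constant functions $\pm n^{-1/2}$ shows that every estimator has worst-case risk $\gtrsim1/n$. Since $\Gamma(k)\le k^d$, we may therefore assume that $n$ is large and that $k\ge CD\ln^{d+2}n$ for a large constant $C$.

Choose $\omega$ as in Lemma 11. For small $c$, it satisfies $\omega\le1/(4NV)$. Let $\mathcal D$ be the event that at most $2dJ^dm$ thin labels have bit $1$. The Chernoff bound gives $\mathbb P(\mathcal D^c)\le e^{-J^dm/3}$. By Lemma 9, there is a constant $c_3\ge1$ such that $f_z\in\mathcal M_{k,l}$ on $\mathcal D$, provided that
$$J^dm\le k'\doteq k/(c_3\ln^dn).$$
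We choose the parameters in two cases.

- If $k'\le N/2$, take $J=1$, $s=N$, and the largest dyadic $m\le k'$.
- Otherwise, take the least dyadic $s\in[2,N]$ with $N^ds^{1-d}/2\le k'$, and set $J=N/s$ and $m=s/2$. Then $s^{d-1}\asymp K/k'$.

In both cases, $J^dm\le k'$ and $J^dm\asymp k'$. The quantity (16) is of order $\min\{(k')^d,k'N^{(d-1)/2}\}$ in the first case and $\sqrt{k'K}$ in the second. Hence
$$N^d\pi\gtrsim\Gamma(k')\gtrsim\Gamma(k)/\ln^{d^2}n.$$

Whenever $\psi_p(x)>0$, the ratio $-\hat f(x)/\psi_p(x)$ is a polynomial estimate of $\theta_p$ of degree at most $D$. By Lemma 11, the risk averaged over the prior is at least
$$\mathbb P(\mathcal B)\,\frac\pi2\sum_p\int\psi_p^2\,dx\asymp N^d\pi\,\omega^{d+2}\gtrsim\frac{\Gamma(k)}{n\,(D\ln n)^{2d(d+1)}}. \tag{19}$$

It remains to discard $\mathcal D^c$, where $f_z$ may lie outside the class. Fix $x$, the covariates and the seed. Then $Q(z)\doteq\mathbb E_\xi(\hat f(x)-f_z(x))^2$ is a nonnegative polynomial in $z$ of degree at most $2D(d+q)$. By the Cauchy-Schwarz inequality and (15), with $\rho\ge1/N$,
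$$\mathbb E[Q\,\mathbb I_{\mathcal D^c}]\le\exp\big(O(D\ln^2n)-J^dm/6\big)\,\mathbb EQ\le\tfrac12\mathbb EQ$$
when $C$ is large. After integration, at least half of the average risk comes from $z\in\mathcal D$. The theorem follows from (19). ∎

### 4.3 Proof of the Planted Clique Lower Bound

The conversion of edges into Gaussian observations follows the approach of Ma and Wu (2015), in the rejection-sampling form of Brennan et al. (2018).

**Proof of Theorem 3.** Suppose such an estimator exists, and let $\tau\doteq\min\{\zeta/(2d),1/4\}$. We are given a hypergraph on $\nu$ vertices and must detect a clique of size $\kappa\doteq\lfloor\nu^{1/2-\tau}\rfloor$. Constants in this proof may also depend on $\gamma$, $\zeta$ and the estimator.

*Parameters.* Set $s\doteq\lfloor\nu/d\rfloor$, and take the least even $n$ with
$$s\le\min\{k^2,(K/k)^{2/(2d-1)}\}.$$
The two sides then have the same order, and $n$ is polynomial in $\nu$. Let $J\doteq\lfloor(k/\sqrt s)^{1/d}\rfloor\ge1$. Then $(Js)^d\le ks^{d-1/2}\le K$, so $Js\le N$. Moreover,
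$$J^d\kappa^d\asymp ks^{(d-1)/2-d\tau}\gtrsim\Gamma'(k)\,n^{-\zeta/2}. \tag{20}$$
We use the construction of Section 4.1 with $q=0$ and $\omega\doteq1/(4dN\ln n)$.

Assign the input hypergraph to a uniformly random block. For every other block, generate an independent hypergraph with a planted $\kappa$-clique. In each hypergraph, identify the first $ds$ vertices with the thin labels of its block, so that each cell $p$ corresponds to a distinct potential edge $e(p)$.

Suppose that the input has a planted clique, and let $z$ indicate the clique vertices. For large $\nu$, we have $J^d(\kappa+d)+d\le k$, so $f_z\in\mathcal M_{k,l}$ by Lemma 9. Given $z$, the edge $e(p)$ is present if $\theta_p=1$. The edges with $\theta_p=0$ are independent fair coins.

*Simulating the sample.* Draw uniform covariates, and give standard normal responses to those outside the blocks. For the responses in a cell $p$, let $\varphi_0$ be the standard normal density, and let $\varphi_1$ be its shift by the vector $(-\psi_p(X_i))_i$.

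If $e(p)$ is present, draw these responses from $\varphi_1$. Otherwise, draw them from the density proportional to $(2\varphi_0-\varphi_1)_+$. To do so, propose from $\varphi_0$ and accept with probability $(1-\varphi_1/(2\varphi_0))_+$. Each trial succeeds with probability at least $1/2$, and we stop after $n$ trials.

A cell with $\theta_p=1$ receives exactly the density $\varphi_1$. For a cell with $\theta_p=0$, the total variation distance from $\varphi_0$ is at most
$$2^{-n}+\int(\varphi_1-2\varphi_0)_+\le2^{-n}+\mathbb P_{\varphi_1}\{\ln(\varphi_1/\varphi_0)>\ln2\}.$$
On $\mathcal B$, the log-likelihood ratio is normal with mean at most $\mu/2$ and variance at most $\mu\lesssim\ln^{-2}n$, by (17). So this distance is at most $e^{-c\ln^2n}$ for some $c>0$ and all large $n$. Summing over the cells, the simulated sample is, given $z$, within total variation distance $o(1)$ of the standard model with $f_*=f_z$.

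*Finding the clique.* Run the estimator. For each cell, draw $U_p$ uniformly from $\{x:\|x-x_p\|_\infty\le\omega/2\}$, and set $\hat\theta_p\doteq\mathbb I\{\hat f(U_p)<-\omega/4\}$. A mistake $\hat\theta_p\ne\theta_p$ requires $|\hat f(U_p)-f_z(U_p)|\ge\omega/4$. In the exact standard model, the expected number of mistakes is therefore at most
$$16\,\omega^{-(d+2)}R_2(\hat f)\lesssim\Gamma'(k)\,n^{-\zeta}\ln^{d+2}n=o(J^d\kappa^d),$$
using (20). By Markov's inequality and the total variation bound, the simulation makes $o(J^d\kappa^d)$ mistakes with probability $1-o(1)$.

The hypergraphs of the blocks are independent and identically distributed, so the location of the input is independent of the mistakes. With probability $1-o(1)$, its block contains $o(\kappa^d)$ of them.

Let $\hat S$ consist of the input vertices that belong to $e(p)$ for at least $\frac12(\kappa/d)^{d-1}$ cells with $\hat\theta_p=1$. With probability $1-o(1)$, each of the $d$ groups of thin labels contains $(1+o(1))\kappa/d$ clique vertices. Each misclassified label then accounts for $\gtrsim\kappa^{d-1}$ mistakes, and each mistake involves $d$ labels. Thus $\hat S$ differs from the clique in $o(\kappa)$ vertices.

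Report a planted clique if $|\hat S|\ge\kappa/2$ and at least $3/4$ of the $d$-subsets of $\hat S$ are edges. In the planted case, this happens with probability $1-o(1)$. Without a planted clique, Hoeffding's inequality bounds the probability that any such set exists by
$$\sum_{t\ge\kappa/2}\nu^t\exp\Big(-\tfrac18\tbinom td\Big)=o(1).$$
The test runs in polynomial time, contradicting $\mathrm{PC}_d$. ∎

## 5 A Max-min-affine Variant

The output of CEF is not a small max-min-affine function. When $k$ is given, a near-minimax rate for absolute loss can be attained by such a function, with only a logarithmic increase in the number of pieces. The method adapts the multiplicative updates of Littlestone (1988) and Kivinen and Warmuth (1997) to maxima of real-valued functions.

Maintain positive weights $(z_g)_{g\in\mathcal G}$ with sum $Z$, starting from $z_g=1/|\mathcal G|$. At a point $x$, sort $\mathcal G$ by decreasing $g(x)$. In this order, divide $(0,Z]$ into consecutive half-open intervals $T_g(x)$ of lengths $z_g$. Define $Q(x,t)\doteq g(x)$ for $t\in T_g(x)$, and $Q(x,t)\doteq-B$ for $t>Z$. Let $a_g(x,t)\in[0,1]$ be the fraction of $T_g(x)$ contained in $(0,t]$.

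Set $A\doteq2\ln n$ and $\eta\doteq\sqrt{k\varepsilon}$, and let $\mathcal T$ be the set of dyadic numbers in $[1/(2n),A]$. For $i=1,\dots,n$, update all weights simultaneously by
$$z_g\leftarrow z_g\exp\Big(\frac\eta{|\mathcal T|}\sum_{t\in\mathcal T}a_g(X_i,t)\big(Y_i-Q(X_i,t)\big)\Big).$$
Take the weights at the start of a uniformly random round, and select each $g$ independently with probability $1-e^{-z_g}$. Let $\tilde f$ be the maximum of $-B$ and the selected functions.

**Theorem 12.** *Let $k\le n/\ln n$. The estimator $\tilde f$ is polynomial-time. For every $P$ and every $f_*\in\mathcal M_{k,l}$ in model (1), it has $O(k\ln^2n)$ pieces in expectation, and*
$$R_1(\tilde f)\lesssim\sqrt{k/n}\,\ln^{5/2}n.$$

*Proof.* The running time is polynomial since $|\mathcal G|=n^{O(1)}$. Let $\mathcal G_*$ be the family from Lemma 4(a), and define the potential
$$\Psi\doteq Z-2A\sum_{g\in\mathcal G_*}\ln z_g.$$
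Initially $\Psi=O(k\ln^2n)$. Since $z/2-2A\ln z\ge-2A\ln(4A)$ for all $z>0$, we always have $\Psi\ge Z/2-O(k\ln^2n)$.

Condition on the past and on $X_i=x$, and write $r_t\doteq f_*(x)-Q(x,t)$. Let $\bar a_g$ and $\bar u_g$ be the averages of $a_g(x,t)$ and $a_g(x,t)r_t$ over $t\in\mathcal T$, so that $|\bar u_g|\le2B\bar a_g$. By (1) and $\eta\le1$, the factor multiplying $z_g$ has expectation at most $1+\eta\bar u_g+O(\eta^2\bar a_g)$. Also, $\sum_gz_ga_g(x,t)=\min\{t,Z\}\le A$. The expected increase of $\Psi$ is therefore at most
$$\frac\eta{|\mathcal T|}\sum_{t\in\mathcal T}r_t\Big(\min\{t,Z\}-2A\sum_{g\in\mathcal G_*}a_g(x,t)\Big)+O(\eta^2A).$$
Each summand is at most $-t|r_t|+2A/n$, as the following three cases show.

- If $r_t>1/n$, then some $g\in\mathcal G_*$ has $g(x)>Q(x,t)$, so $a_g(x,t)=1$.
- If $r_t<0$, then $t\le Z$ and every $g\in\mathcal G_*$ has $g(x)<Q(x,t)$, so $a_g(x,t)=0$.
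- If $0\le r_t\le1/n$, then the summand is at most $tr_t$.

Sum over the rounds, using $n\eta^2A=O(k\ln^2n)$. This shows that $\mathbb EZ=O(k\ln^2n)$ in every round, which bounds the expected number of selected pieces. For a uniformly random round and a fresh $x\sim P$, it also shows that
$$\sum_{t\in\mathcal T}t\,\mathbb E|r_t|\lesssim\frac{|\mathcal T|\,k\ln^2n}{n\eta}\lesssim\eta\ln^2n. \tag{21}$$

For fixed $x$, the selection has the same law as selecting those $g$ for which $T_g(x)$ contains a point of a unit-rate Poisson process. Thus $\tilde f(x)$ has the law of $Q(x,E)$, where $E$ is standard exponential. The variable $E$ lies outside $[\min\mathcal T,\max\mathcal T]$ with probability at most $2/n$. For $t,2t\in\mathcal T$, it lies in $[t,2t]$ with probability at most $t$, and then $|Q(x,E)-f_*(x)|\le|r_t|+|r_{2t}|$ by monotonicity. The risk bound follows from (21). ∎

## 6 Conclusions

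In fixed dimension, max-min-affine functions can be estimated in polynomial time at a near-minimax rate under absolute loss. Under squared loss and the uniform design, CEF attains $\Gamma(k)/n$ up to logarithmic factors. For $k=K^\gamma$ with $0<\gamma<1$, this rate lies strictly between the ERM rate and the Lipschitz rate. Low-degree estimators cannot improve its exponent for any $k$, and under $\mathrm{PC}_d$ no polynomial-time estimator can do so for $k\le K^{1/(2d)}$.

Two questions remain open. The first is whether a reduction from a standard conjecture gives the full lower bound $\Gamma(k)$ for larger $k$. The second is whether the bound $kK^{(d-1)/(2d)}/n$ is attainable for every design.

## References

A. M. Bagirov, C. Clausen, and M. Kohler. Estimation of a regression function by maxima of minima of linear functions. *IEEE Transactions on Information Theory*, 55, 2009.

A. M. Bagirov, C. Clausen, and M. Kohler. An algorithm for the estimation of a regression function by continuous piecewise linear functions. *Computational Optimization and Applications*, 45, 2010.

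G. Balázs. Near-optimal delta-convex estimation of Lipschitz functions. *Journal of Machine Learning Research*, 27(134):1–41, 2026.

M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

A. Córdoba. The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*, 99, 1977.

I. Diakonikolas, J. Li, and A. Voloshinov. Efficient algorithms for multidimensional segmented regression. arXiv:2003.11086, 2020.

H. Edelsbrunner. The upper envelope of piecewise linear functions: Tight bounds on the number of faces. *Discrete & Computational Geometry*, 4, 1989.

A. Ghosh, A. Pananjady, A. Guntuboyina, and K. Ramchandran. Max-affine regression: Provable, tractable, and near-optimal statistical estimation. arXiv:1906.09255, 2019.

V. Gupta, C. Jung, G. Noarov, M. M. Pai, and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. In *ITCS*, 2022.

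S. Hart and M. Sharir. Nonlinearity of Davenport–Schinzel sequences and of generalized path compression schemes. *Combinatorica*, 6, 1986.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. N. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

H. Kanj and K. Lee. Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959, 2026.

M. J. Kearns and R. E. Schapire. Efficient distribution-free learning of probabilistic concepts. *Journal of Computer and System Sciences*, 48, 1994.

J. Kivinen and M. K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation*, 132, 1997.

G. Kur and E. Putterman. An efficient minimax optimal estimator for multivariate convex regression. In *COLT*, 2022.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

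Y. Luo and A. R. Zhang. Open problem: Average-case hardness of hypergraphic planted clique detection. In *COLT*, 2020.

Z. Ma and Y. Wu. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43, 2015.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

S. Ovchinnikov. Max-min representation of piecewise linear functions. *Beiträge zur Algebra und Geometrie*, 43, 2002.

J. Pach and M. Sharir. The upper envelope of piecewise linear functions and the boundary of a region enclosed by convex plates: Combinatorial analysis. *Discrete & Computational Geometry*, 4, 1989.

A. Pananjady and R. J. Samworth. Isotonic regression with unknown permutations: Statistics, computation and adaptation. *Annals of Statistics*, 50, 2022.

T. Schramm and A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50(3):1833–1858, 2022.

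N. B. Shah, S. Balakrishnan, and M. J. Wainwright. Feeling the Bern: Adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Transactions on Information Theory*, 65, 2019.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

V. Vovk, A. Takemura, and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

A. S. Wein. Computational complexity of statistics: New insights from low-degree polynomials. arXiv:2506.10748, 2025.

A. Zhang and D. Xia. Tensor SVD: Statistical and computational limits. *IEEE Transactions on Information Theory*, 64, 2018.
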